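# THE DIMENSION OF EFFICIENT SETS UNDER GENERIC LINEAR PERTURBATIONS AND THE KAKEYA CONJECTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of points at which a linear operator $A$ is a weak or proper Pareto subgradient of a mapping $K$, that is, the efficient set of $K-A$. The spaces are finite-dimensional and there are $m\ge2$ objectives. If $K$ is continuous and the feasible set is closed, we prove that the weakly efficient set has topological dimension at most $m-1$ for almost every $A$. The same bound for the Hausdorff dimension holds for differences of finite convex mappings on closed convex sets, but fails in every class $C^{1,\gamma}$, $0\le\gamma<1$. We construct such a mapping of $3m-2$ variables whose properly efficient set has Hausdorff dimension at least $2m(m-1)/(2m-1+\gamma)$ for every $A$ in the unit ball. Finally, we ask whether, for continuous problems on compact sets and almost every $A$, the weakly efficient solutions sharing a value always form a totally disconnected set. This is true for $m\le3$. It is true for all $m$ if and only if the Kakeya conjecture for the upper box dimension holds in all dimensions.

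**Keywords.** DC programming; Dimension; Kakeya conjecture; Pareto subdifferential; Vector optimization.

**2020 Mathematics Subject Classification.** 90C29, 90C31, 28A78, 54F45.

## 1. Introduction

A basic principle of vector optimization says that a generic problem with $m$ objectives has an efficient set of dimension at most $m-1$. For smooth mappings, it goes back to Smale [1] and de Melo [2]; see also [3]. In [4], Hamada et al. showed, under a restriction on the dimensions, that almost every linear perturbation of a strongly convex $C^2$ problem has an efficient set diffeomorphic to a simplex. Nonsmooth results of this kind rely on convexity. In [5], Ewald, Larman and Rogers proved that the boundary segments of a convex body have a negligible set of directions. In [6], Fu, Pokorný and Rataj used their method to estimate the size of the subdifferential graph of a difference of convex (DC) functions.

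Our starting point is the work of Ed-dahdah et al. [7] on the weak and proper subdifferentials of vector DC mappings. They derive optimality conditions from the inclusion

$$\partial^\sigma_\varepsilon(F-G)(x_0)\subseteq\bigcap_{\mu\in W_+}\{A: A+\partial^s_\mu G(x_0)\subseteq\partial^\sigma_{\mu+\varepsilon}F(x_0)\},\qquad\sigma\in\{w,p\}.\tag{1.1}$$

Here the point is fixed and the operator varies. To solve a problem, one fixes the operator and looks for all the points. We ask how large this set of points is, and which part of the answer depends on the DC structure.

We obtain three results in finite-dimensional spaces.

- For the topological dimension, the principle holds for every continuous objective on a closed set, after almost every linear perturbation (Theorem 3.1).
- For the Hausdorff dimension, it fails in $C^{1,\gamma}$ for every $\gamma<1$. It does so for unconstrained problems in $3m-2$ variables, for properly efficient solutions, and for a whole ball of perturbations (Theorem 4.1). In contrast, the bound for DC problems follows quickly from [6] (Proposition 3.1).
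- Generic uniqueness of scalar minimizers has a natural vector analogue: no nontrivial continuum of weakly efficient solutions has a single value. Its validity for all continuous problems on compact sets, with any number of objectives, is equivalent to the upper box dimension form of the Kakeya conjecture (Corollary 5.1).

We do not determine the largest possible generic Hausdorff dimension; see Remark 4.1.

Section 2 contains the notation and the results that we quote. Sections 3 and 4 deal with the topological and the Hausdorff dimension, respectively. Section 5 establishes the connection with the Kakeya conjecture.

## 2. Preliminaries

Throughout, $X=\mathbb R^n$, $W=\mathbb R^m$, $m\ge2$ and $d:=m-1$. The cone $W_+\subset W$ is closed, convex and pointed, with nonempty interior. We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|$ for the largest absolute value of an entry of a vector or matrix. The space $L(X,W)$ carries Lebesgue measure. The symbols $\dim$, $\dim_H$ and $\overline{\dim}_B$ denote the topological, Hausdorff and upper box dimensions, with $\dim\emptyset=-1$, and $\mathcal H^k$ is Hausdorff measure. The class $C^{1,\gamma}$ consists of the mappings with locally $\gamma$-Hölder derivative, and $C^{1,0}:=C^1$.

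Let $S\subseteq X$ and $K:S\to W$. A point $x_0\in S$ is said to be

- weakly efficient if no $x\in S$ satisfies $K(x)-K(x_0)\in-\operatorname{int}W_+$;
- properly efficient if there is a pointed convex cone $\hat W_+$, with $W_+\setminus\{0\}\subseteq\operatorname{int}\hat W_+$, such that no $x\in S$ satisfies $K(x)-K(x_0)\in-\hat W_+\setminus\{0\}$.

For $A\in L(X,W)$, the corresponding solution sets of $K-A$ are denoted by $E^w(A)$ and $E^p(A)$. In the notation of [7],

$$E^\sigma(A)=\{x\in S: A\in\partial^\sigma(K+\delta^v_S)(x)\}.$$

We have $E^p(A)\subseteq E^w(A)$. For $c\in W$, put

$$E^w(A,c):=\{x\in E^w(A):K(x)-Ax=c\}.$$

If $S$ is closed and $K$ is continuous, then $\{(A,x):x\in E^w(A)\}$ is closed.

Choose coordinates $W=\mathbb R^d\times\mathbb R$ in which $(0,1)\in\operatorname{int}W_+$ and the last coordinate is positive on $W_+\setminus\{0\}$. After rescaling, there is $\Lambda>0$ such that

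$$\{(y,t):t>\Lambda|y|\}\subseteq\operatorname{int}W_+,\qquad W_+\subseteq\{(y,t):t\ge2|y|\}.\tag{2.1}$$

Accordingly, we write $K=(K_1,K_2)$, and $A=(B,a)$ means $Ax=(Bx,\langle a,x\rangle)$.

**Lemma 2.1.** *If $x_0$ is weakly efficient for $K$, then*

$$K_2(x)-K_2(x_0)\ge-\Lambda|K_1(x)-K_1(x_0)|,\qquad\forall x\in S.$$

*If this inequality holds with $1/2$ in place of $\Lambda$, then $x_0$ is properly efficient.*

*Proof.* Use (2.1), with $\hat W_+=\{(y,t):t\ge|y|\}$ for the second assertion. ∎

In particular, the weakly efficient values lie on the graph of a $\Lambda$-Lipschitz function on $\mathbb R^d$. We shall use the following known results.

**Theorem 2.1.** ([8, 2.10.25]) *Let $Z\subseteq\mathbb R^p\times\mathbb R^q$ and $k\ge0$. If $\mathcal H^{p+k}(Z)<\infty$, then $\mathcal H^k(\{v:(u,v)\in Z\})<\infty$ for almost every $u\in\mathbb R^p$.*

**Theorem 2.2.** ([9, Chapters III and VII], [10, Section 4.3]) *All spaces below are separable metric spaces.*

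(i) *(Szpilrajn) If $\mathcal H^{k+1}(E)=0$, then $\dim E\le k$.*

(ii) *A countable union of closed subsets of dimension at most $k$ has dimension at most $k$.*

(iii) *(Vaĭnšteĭn) Let $f$ map a compact space $E$ continuously onto $Y$. If*

$$\dim\{y\in Y:\dim f^{-1}(y)\ge k\}\le d-k,\qquad k=0,\dots,d+1,$$

*then $\dim E\le d$.*

**Theorem 2.3.** ([6, Section 3]; see also [11, Corollary 4.15]) *If $f,g:\mathbb R^N\to\mathbb R$ are convex, then every bounded part of $\{(u,v):v\in\partial f(u)-\partial g(u)\}$ has finite $\mathcal H^N$ measure.*

## 3. The Topological Dimension of the Weakly Efficient Set

In this section, we bound the set of values attained by many solutions, and deduce the dimension of the whole solution set. The first step adapts an argument of Zajíček [12] for monotone operators. A related statement for families of linear minimization problems is due to Bernard and Contreras [13].

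For $k\ge0$, let $M_k(A)$ be the set of $c\in W$ for which $E^w(A,c)$ contains $k+1$ affinely independent points.

**Theorem 3.1.** *Let $S\subseteq X$ be closed and $K:S\to W$ be continuous. Then, for almost every $A\in L(X,W)$,*

(i) *$M_k(A)$ has $\sigma$-finite $\mathcal H^{m-1-k}$ measure for $0\le k\le m-1$, and $M_m(A)=\emptyset$;*

(ii) *$\dim E^w(A)\le m-1$.*

*Proof.* A weakly efficient point remains so when $S$ is intersected with a closed ball containing it. By Theorem 2.2 (ii), we may therefore assume that $S$ is compact, say $|x|\le R$ on $S$.

Let $A=(B,a)$, $A'=(B',a')$, $x\in E^w(A,(y,t))$ and $x'\in E^w(A',(y',t'))$. Lemma 2.1 gives

$$K_2(x')-K_2(x)-\langle a,x'-x\rangle\ge-\Lambda|K_1(x')-Bx'-y|\ge-\Lambda\big(|y'-y|+R|B'-B|\big).$$

Exchanging the two points and adding, we obtain

$$\langle a'-a,x'-x\rangle\ge-2\Lambda\big(|y'-y|+R|B'-B|\big).\tag{3.1}$$

This inequality extends to $x$ and $x'$ in the convex hulls of the two solution sets.

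For $k=0$, assertion (i) follows from Lemma 2.1. For $k>n$, the set $M_k(A)$ is empty. Let $1\le k\le\min\{m,n\}$. Fix a $k$-dimensional coordinate subspace $V\subseteq X$, with orthogonal projection $\Pi$, and a closed ball $D\subset V$ with rational center and rational radius $r>0$. Put

$$Z:=\{(A,y):D\subseteq\Pi(\operatorname{conv}E^w(A,(y,t)))\text{ for some }t\}.$$

Given $(A,y),(A',y')\in Z$, we can choose $x,x'$ in the convex hulls so that $\langle\Pi(a'-a),x'-x\rangle=-r|\Pi(a'-a)|$. Then (3.1) yields

$$r|\Pi(a'-a)|\le2R|(I-\Pi)(a'-a)|+2\Lambda\big(|y'-y|+R|B'-B|\big).$$

Thus, on $Z$, the $k$ coordinates of $\Pi a$ are Lipschitz functions of the other $mn+d-k$ coordinates. Consequently, $Z$ has locally finite $\mathcal H^{mn+d-k}$ measure.

If $k\le d$, Theorem 2.1 shows that $\{y:(A,y)\in Z\}$ has $\sigma$-finite $\mathcal H^{d-k}$ measure for almost every $A$. If $k=m$, the projection of $Z$ to $L(X,W)$ is negligible. Whenever $(y,t)\in M_k(A)$, the pair $(A,y)$ belongs to one of these countably many sets $Z$. Since $t$ is a Lipschitz function of $y$, assertion (i) follows.

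Fix $A$ satisfying (i), and let $f$ be the restriction of $K-A$ to the compact set $E^w(A)$. A fiber of topological dimension at least $k$ contains $k+1$ affinely independent points. Hence, by Theorem 2.2 (i),

$$\dim\{c:\dim f^{-1}(c)\ge k\}\le\dim M_k(A)\le d-k,\qquad k=0,\dots,d+1.$$

Theorem 2.2 (iii) now gives (ii). ∎

The bound in (ii) is attained. If $S=X=\mathbb R^d$ and $K(x)=(x,0)$, then $E^p(A)=\mathbb R^d$ for all small $A$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, for almost every $A$, the locally weakly efficient points of $K-A$ form a set of topological dimension at most $m-1$.*

*Proof.* Apply Theorem 3.1 on the intersections of $S$ with closed rational balls, and use Theorem 2.2 (ii). ∎

For DC mappings, Theorem 2.3 gives a metric bound.

**Proposition 3.1.** *Let $F,G:X\to W$ be $W_+$-convex, $K=F-G$, and $S$ be nonempty, closed and convex. Then $E^w(A)$ has locally finite $\mathcal H^{m-1}$ measure for almost every $A$.*

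*Proof.* Let $\Gamma$ be a bounded part of $\{(A,x):x\in E^w(A)\}$. For $L>0$, put

$$\varphi(x,B,y):=K_2(x)+\Lambda|K_1(x)-Bx-y|+L\operatorname{dist}(x,S).$$

The components of $K$ are DC, because the polar cone of $W_+$ spans $W^*$. By Hartman's composition theorem [14], $\varphi=f-g$ with $f,g$ convex on $\mathbb R^{mn+d}$.

Let $(A,x)\in\Gamma$, $A=(B,a)$ and $y=K_1(x)-Bx$. By Lemma 2.1 and exact penalization, $x$ is a local minimizer of $\varphi(\cdot,B,y)-\langle a,\cdot\rangle$, provided that $L$ is large enough in terms of $\Gamma$. Take $(v,v')\in\partial g(x,B,y)$. As in the scalar case of (1.1), $a+v$ is a subgradient of $f(\cdot,B,y)$ at $x$. By the Hahn–Banach theorem, it extends to an element of $\partial f(x,B,y)$.

Therefore $\Gamma$ lies in a linear image of a bounded part of the set in Theorem 2.3, and $\mathcal H^{mn+d}(\Gamma)<\infty$. Theorem 2.1 completes the proof. ∎

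## 4. Properly Efficient Sets of Large Hausdorff Dimension

In this section, we show that Proposition 3.1 does not extend to any Hölder class below $C^{1,1}$. An analogous phenomenon for visible parts of planar sets was found by Orponen [15]; we do not use that result.

**Theorem 4.1.** *Let $0\le\gamma<1$ and $S=X=\mathbb R^{3m-2}$. There is $K\in C^{1,\gamma}(X,W)$ such that*

$$\dim_HE^p(A)\ge\frac{2m(m-1)}{2m-1+\gamma}>m-1\qquad\text{for every }A\text{ with }|A|\le1.$$

Put $\nu:=2d+1$ and $\beta_0:=2m/(2m-1+\gamma)$. The theorem rests on the following scalar statement.

**Proposition 4.1.** *There is a function on $\mathbb R^\nu\times\mathbb R^d$ of the form*

$$h(z,s)=\tfrac\kappa2|z|^2+\langle w,s\rangle+u(z,s),$$

*with $\kappa>0$ and $u\in C^{1,\gamma}$ compactly supported, which has the following property. For every $(a,B)$ in a neighborhood $U$ of the origin of $\mathbb R^\nu\times\mathbb R^{d\times\nu}$,*

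$$\dim_H\bigcup_{y\in\mathbb R^d}\operatorname*{argmin}_{z}\{h(z,y+Bz)-\langle a,z\rangle\}\ge d\beta_0.$$

*Proof.* We construct nested cells on which the successive approximations of $h$ are quadratic. The cells visited by a minimizer determine $B$ with increasing accuracy. This allows later cells to be much thinner in $s$ than in $z$. We use the extra room in $z$ to record $y$.

*Step 1: the scales.* Let $c:=2m\gamma/(1-\gamma)$, $N_0:=(8\nu+1)^\nu$ and

$$\Omega_j:=cj^3+j^{5/2},\qquad\omega_j:=e^{-\Omega_j},\qquad\pi_j:=\omega_je^{-j^3},\qquad\epsilon_j:=(2N_0)^{-j}.$$

Starting from $\kappa_m:=1$, define, for $j>m$,

$$\theta_j:=\frac{2\pi_{j-m}}{\omega_{j-d}},\qquad R_j:=\pi_{j-1}+\omega_j\theta_j,\qquad\kappa_j:=\frac{\kappa_{j-1}}{\epsilon_j}\Big(\frac{32\nu R_j}{\pi_{j-1}}\Big)^2,$$

$$\rho_j:=\frac{8R_j}{\kappa_j},\qquad\delta_j:=\frac{\pi_j}{4\nu\kappa_j},\qquad\ell_j:=\frac{2\nu\theta_j\rho_j}{\epsilon_j},\qquad\eta_j:=\frac{\nu\kappa_j\rho_j^2}{\epsilon_j}.$$

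Direct substitution gives

$$\eta_{j+1}=\nu\kappa_j\delta_j^2\le\eta_j/4,\qquad32\rho_{j+1}\le\delta_j\le\frac{\rho_j}{32\nu},\qquad\omega_j\ell_j\le\eta_j/4.\tag{4.1}$$

The second differences of $\Omega_j$ are $O(j)$. Hence $\log(R_j/\pi_{j-1})=3dj^2+O(j)$ and $\log\kappa_j=2dj^3+O(j^2)$. Up to errors $O(j^2)$, it follows that

$$\log\frac1{\delta_j}=\Omega_j+(2m-1)j^3,\quad\log\frac1{\ell_j}=\Omega_j+2mj^3,\quad\log\frac1{\eta_j}=2\Omega_j+2mj^3.\tag{4.2}$$

In the same way,

$$\log\frac{\rho_j}{\delta_j}=3(c+m)j^2+o(j^2),\qquad\log\frac{\ell_{j-1}}{\ell_j}=3(c+2m)j^2+o(j^2).$$

Note that $d(c+2m)<\nu(c+m)$. We can thus fix $J>2m$ so large that $3d\sum_{j\ge J}2^{-j}<1$, that $\pi_{i-1}/\omega_i$ decreases for $i\ge J-d$, and that, for $j\ge J$,

$$2\nu\theta_j\le1,\qquad4\ell_{j+1}\le\epsilon_j\ell_j,\qquad\Big(\frac{\ell_j}{\ell_{j+1}}\Big)^d\le\Big(\frac{\rho_{j+1}}{40\nu\delta_{j+1}}\Big)^\nu.\tag{4.3}$$

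*Step 2: labels and cells.* Let $b_1,b_2,\dots$ run cyclically through the standard basis of $\mathbb R^d$. Put $w_j:=\sum_{i\le j}\omega_ib_i$ and, for a parameter $(a,B)$,

$$p_j:=a-B^Tw_j.$$

A *label* of generation $j\ge J$ is a sequence $(q_i)_{J-m\le i<j}$ in $\mathbb R^\nu$. It is *active* for $(a,B)$ if $\|q_i-p_i\|\le\pi_i$ for all these $i$.

A *cell* $P$ of generation $j$ is specified by a label and a center $(z_P,s_P)$. It is called active when its label is. Define the matrix $B_P$ by

$$B_P^Tb_i=(q_{i-1}-q_i)/\omega_i,\qquad j-d\le i<j.$$

Since $B^Tb_i=(p_{i-1}-p_i)/\omega_i$, we have

$$\|B-B_P\|\le\theta_j\quad\text{if }P\text{ is active for }(a,B).\tag{4.4}$$

Put $\sigma_P(z,s):=s-s_P-B_P(z-z_P)$. The cell and its *core* are the sets

$$P:=\{\|z-z_P\|<2\rho_j,\ \|\sigma_P\|<\ell_j\},\qquad P^\circ:=\{\|z-z_P\|\le\rho_j,\ \|\sigma_P\|\le(1-\epsilon_j)\ell_j\}.$$

Generation $J$ consists of one cell, the *root*, with zero label and zero center. Let $U$ be the set of parameters for which it is active. This is a neighborhood of the origin.

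*Step 3: the function $h$.* We construct finite families of disjoint cells and smooth functions $h_j$. For each cell $P$ of generation $j$, we shall have

$$h_j\ge\varphi_P\ \text{ on }P,\qquad h_j=\varphi_P\ \text{ on }P^\circ,\tag{4.5}$$

where, for some $c_P\in\mathbb R$ and $r_P\in\mathbb R^\nu$,

$$\varphi_P(z,s)=c_P+\langle w_j,s\rangle+\langle r_P,z\rangle+\tfrac{\kappa_j}2|z-z_P|^2.$$

For the root, take $c_P=0$, $r_P=0$ and $h_J=\varphi_P$ everywhere.

Let $P$ have generation $j$. Consider each $q\in\kappa_j\delta_j\mathbb Z^\nu$ such that the label of $P$, extended by $q_j=q$, is active for at least one parameter. With this label, form the cells $Q$ of generation $j+1$ with centers

$$z_Q=z_P+(q-r_P)/\kappa_j,\qquad s_Q\in2\ell_{j+1}\mathbb Z^d.$$

Those contained in $P^\circ$ are the *children* of $P$ in the *column* $q$. By (4.1), all children of $P$ are disjoint. Comparing volumes in the slice $z=z_Q$, we see that a column has at most $(\ell_j/\ell_{j+1})^d$ children. By (4.3), we can assign to the children of each column distinct vectors

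$$o_Q\in5\nu\delta_{j+1}\mathbb Z^\nu,\qquad\|o_Q\|\le\rho_{j+1}/8.$$

Define

$$g_Q:=-2\eta_{j+1}+\omega_{j+1}\langle b_{j+1},\sigma_Q\rangle+\frac{\kappa_{j+1}-\kappa_j}2|z-z_Q|^2-\kappa_{j+1}\langle o_Q,z-z_Q\rangle.$$

On $Q$, the last three terms have total absolute value at most $(1/4+3\epsilon_{j+1})\eta_{j+1}$. Therefore

$$-3\eta_{j+1}\le g_Q\le-\eta_{j+1}\quad\text{on }Q.\tag{4.6}$$

Choose smooth functions $0\le\chi_Q\le1$, supported in $Q$ and equal to $1$ on $Q^\circ$. The matrices $B_Q$ are uniformly bounded by (4.4), and $\epsilon_{j+1}\ell_{j+1}\le\rho_{j+1}$. We can thus require $|D^k\chi_Q|\le C(\epsilon_{j+1}\ell_{j+1})^{-k}$ for $k\le2$, with $C$ independent of $j$ and $Q$. Set

$$h_{j+1}:=h_j+\sum_Q\chi_Qg_Q,$$

where the sum runs over generation $j+1$. Since $g_Q<0$ on $Q$, property (4.5) holds with $\varphi_Q:=\varphi_P+g_Q$. This polynomial has the required form, with

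$$r_Q=q-\omega_{j+1}B_Q^Tb_{j+1}-\kappa_{j+1}o_Q.\tag{4.7}$$

The supports are disjoint, so $|D^k(h_j-h_{j-1})|\le C'\eta_j(\epsilon_j\ell_j)^{-k}$ for $k\le2$. By interpolation, (4.2) and the choice of $c$,

$$\|h_j-h_{j-1}\|_{C^{1,\gamma}}\le C''\eta_j(\epsilon_j\ell_j)^{-1-\gamma}=\exp\big(-(1-\gamma)j^{5/2}+O(j^2)\big).$$

Hence $h:=\lim h_j$ has the stated form. By (4.1) and (4.6),

$$h\le h_j\le h+4\eta_{j+1}.\tag{4.8}$$

*Step 4: a set of values of $y$.* From now on, $(a,B)\in U$ is fixed. For a cell $P$ of generation $j$, the quadratic $\varphi_P(z,y+Bz)-\langle a,z\rangle$ has its minimum at

$$z_P^*:=z_P+(p_j-r_P)/\kappa_j,$$

whatever $y$ is. Let $P$ be active. Its column $q$ is active exactly when

$$\|z_Q-z_P^*\|\le4\nu\delta_j.\tag{4.9}$$

So $P$ has at most $N_0$ active columns. For a child $Q$ in such a column, (4.7) gives

$$z_Q^*=z_Q+o_Q+\frac{p_j-q-\omega_{j+1}(B-B_Q)^Tb_{j+1}}{\kappa_{j+1}}.\tag{4.10}$$

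The last term depends only on the column, and its norm $\|\cdot\|$ is at most $R_{j+1}/\kappa_{j+1}=\rho_{j+1}/8$. For the root, we likewise have $\|p_J\|\le R_J$. Thus every active cell of generation $j$ satisfies

$$\|z_P^*-z_P\|\le\rho_j/4.\tag{4.11}$$

We call $y$ *central* for $P$ if $\|y+Bz_P-s_P\|\le(1-3\epsilon_j)\ell_j$. If $y$ is central for an active cell $P$, then (4.4) gives

$$\|\sigma_P(z,y+Bz)\|\le(1-2\epsilon_j)\ell_j\quad\text{whenever }\|z-z_P\|<2\rho_j.\tag{4.12}$$

Let $Y$ be obtained from the cube $\{\|y\|\le\ell_J\}$ by removing, for every active cell $P$ of every generation $j$, the set

$$\{y:(1-3\epsilon_j)\ell_j<\|y+Bz_P-s_P\|\le\ell_j\}.$$

There are at most $N_0^{j-J}(\ell_J/\ell_j)^d$ active cells in generation $j$. The removed fraction of the cube is therefore at most $3d\sum_{j\ge J}2^{-j}<1$, and $Y$ has positive measure.

*If $y\in Y$ is central for an active cell $P$, then each active column of $P$ contains a child for which $y$ is central.*

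To see this, choose $s_Q\in2\ell_{j+1}\mathbb Z^d$ with $\|y+Bz_Q-s_Q\|\le\ell_{j+1}$. By (4.1), (4.9) and (4.11), we have $\|z-z_P\|\le\rho_j$ on the resulting cell $Q$. On the closure of $Q$, the mapping $\sigma_P$ varies by at most

$$2\ell_{j+1}+8\nu\theta_j\rho_{j+1}\le\epsilon_j\ell_j.$$

This closure contains $(z_Q,y+Bz_Q)$, so (4.12) gives $Q\subseteq P^\circ$. Hence $Q$ is an active child, and $y$ is central for it by the definition of $Y$.

*Step 5: location of the minimizers.* Fix $y\in Y$. Put $f(z):=h(z,y+Bz)-\langle a,z\rangle$, and define $f_j$ in the same way from $h_j$. The function $f$ is coercive; let $\bar z$ be a minimizer. We claim that, for every $j\ge J$, the point $(\bar z,y+B\bar z)$ lies in an active cell $P$ of generation $j$ for which $y$ is central, and that

$$|\bar z-z_P^*|\le2\nu\delta_j.\tag{4.13}$$

First suppose that the point lies in such a cell. By (4.11) and (4.12), $(z_P^*,y+Bz_P^*)\in P^\circ$. Then (4.5) and (4.8) give

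$$\frac{\kappa_j}2|\bar z-z_P^*|^2\le f_j(\bar z)-f_j(z_P^*)\le4\eta_{j+1}=4\nu\kappa_j\delta_j^2,$$

which implies (4.13). For $j=J$, this computation is valid without the supposition, since $h_J$ is quadratic everywhere. It places the point in the root and starts the induction.

Assume the claim for $j$. There is a column of $P$ whose $z$-center $z_0$ satisfies $\|z_0-z_P^*\|\le\delta_j/2$. It is active, so by Step 4 the point $(z_0,y+Bz_0)$ lies in the core of a child. Using (4.6), we get

$$f(\bar z)\le f_{j+1}(z_0)\le f_j(z_P^*)+\eta_{j+1}/8-\eta_{j+1}<f_j(z_P^*)\le f_j(\bar z).$$

Since $h=h_j$ outside the cells of generation $j+1$, the point $(\bar z,y+B\bar z)$ lies in a child $Q$ of $P$. Moreover,

$$\|z_Q-z_P^*\|\le2\rho_{j+1}+2\nu\delta_j\le4\nu\delta_j,$$

so the column of $Q$ is active. By Step 4, $y$ is central for some child in this column. By (4.12), that child contains $(\bar z,y+B\bar z)$, and hence equals $Q$. The claim follows.

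*Step 6: the dimension.* Let $\bar z,\bar z'$ be minimizers for $y,y'\in Y$. Suppose that their cells first differ in generation $j$. If these cells are in the same column, then (4.10) and (4.13) give

$$|\bar z-\bar z'|\ge5\nu\delta_j-4\nu\delta_j\ge\delta_j.$$

If they are in different columns, then $|\bar z-\bar z'|\ge\delta_{j-1}-4\rho_j\ge\delta_j$. Consequently,

$$|\bar z-\bar z'|<\delta_j\ \Longrightarrow\ \|y-y'\|\le2\ell_j.$$

By (4.2), $\log\ell_j/\log\delta_{j+1}\to(c+2m)/(c+2m-1)=\beta_0$. Thus $\bar z\mapsto y$ is a well-defined mapping, and for every $\beta<\beta_0$ it satisfies $|y-y'|\le C_\beta|\bar z-\bar z'|^\beta$. Its range $Y$ has positive measure in $\mathbb R^d$. Its domain therefore has Hausdorff dimension at least $d\beta_0$. ∎

*Proof of Theorem 4.1.* Note that $\nu+d=3m-2$. For large $\lambda$, put

$$K(z,s):=(\lambda^2s,\lambda h(z,s)).$$

Let $|A|\le1$, and write $A(z,s)=(B_1z+B_2s,\langle a_1,z\rangle+\langle a_2,s\rangle)$. Define

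$$T:=\lambda^2I-B_2,\qquad B:=T^{-1}B_1,\qquad a:=(a_1+B^Ta_2)/\lambda.$$

With $y=s-Bz$, we have

$$(K-A)(z,s)=\big(Ty,\ \lambda[h(z,y+Bz)-\langle a,z\rangle]-\langle a_2,y\rangle\big).$$

Let $L$ be a Lipschitz constant of $h$ with respect to $s$. Choose $\lambda$ so large that $(a,B)\in U$ whenever $|A|\le1$, and that $2(\lambda L+1)\le\lambda^2-1$.

Suppose that $z_0$ minimizes the bracket for $y=y_0$. From $(z_0,y_0+Bz_0)$ to any other point, the increment of the last component of $K-A$ is at least

$$-(\lambda L+1)|y-y_0|\ge-\tfrac12|T(y-y_0)|.$$

By Lemma 2.1, $(z_0,y_0+Bz_0)\in E^p(A)$. Hence the projection of $E^p(A)$ to $\mathbb R^\nu$ contains the set in Proposition 4.1. ∎

**Remark 4.1.** Under the assumptions of Theorem 3.1, $\dim_HE^w(A)\le2(m-1)$ for almost every $A$. Indeed, take $S$ compact and fix $B$. By (3.1), the conditions $|(a+x)-(a'+x')|\le r$ and $|y-y'|\le r^2$ imply $|x-x'|=O(r)$. Bounded parts of $\{(a,x):x\in E^w((B,a))\}$ thus have finite $\mathcal H^{n+2d}$ measure. Theorem 2.1 and Fubini's theorem give the bound.

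For two objectives, the best general bound on the generic Hausdorff dimension therefore lies between $4/3$ and $2$. We do not know its value.

## 5. Solutions with a Common Value and the Kakeya Conjecture

In this section, we consider generic uniqueness. A continuous scalar function on a compact set has a unique minimizer after almost every linear perturbation. With several objectives, two branches of the efficient frontier may cross in a stable way, so distinct solutions can share a value. This leads to the following statement, in which one cone $W_+\subset\mathbb R^m$ as in Section 2 is fixed for each $m$.

$(P_m)$ *For every $n$, every compact $S\subset\mathbb R^n$ and every continuous $K:S\to\mathbb R^m$, almost every $A$ has the property that all the sets $E^w(A,c)$, $c\in\mathbb R^m$, are totally disconnected.*

This is a nonconvex counterpart of the theorem in [5].

A *Kakeya set* in $\mathbb R^N$ is a compact set containing a unit segment in every direction. In its upper box dimension form, the Kakeya conjecture asserts that every such set $\Sigma$ satisfies $\overline{\dim}_B\Sigma=N$. It was proved for $N=3$ by Wang and Zahl [16], and a proof for $N=4$ has been announced in [17].

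**Theorem 5.1.**

(i) *If every Kakeya set in $\mathbb R^{m+1}$ has upper box dimension greater than $m$, then $(P_m)$ holds.*

(ii) *If some Kakeya set in $\mathbb R^N$ has upper box dimension less than $N$, then $(P_m)$ fails for every sufficiently large multiple $m$ of $N$. More precisely, for $K=0$, some compact $S\subset\mathbb R^{m+1}$ and all $A$ in a set of positive measure, $E^p(A)$ contains a nontrivial segment on which $A$ is constant.*

We need a lemma on additive complements. Results of this type are known (see Keleti and Máthé [18]), and we include a proof.

**Lemma 5.1.** *If $\mathcal A\subset\mathbb R^m$ is compact and has positive measure, then there is a compact set $T$ with $\overline{\dim}_BT=0$ and $\mathcal A+T\supseteq[0,1]^m$.*

*Proof.* After passing to a subset and translating, assume that $\mathcal A\subseteq[0,1]^m$ has measure $\mu>0$. Divide $[0,1]^m$ into closed cubes of side $r_j:=2^{-j^3}$, $j\ge0$. Call a cube of level $j$ *heavy* if $\mathcal A$ has relative measure at least $\mu2^{-j}$ in it.

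In a heavy cube of level $j-1$, the proportion of heavy subcubes of level $j$ is at least $\mu2^{-j}$. Let $Q$ be any of its subcubes of level $j$, and let $\tau$ be uniformly distributed in $r_j\mathbb Z^m\cap(-r_{j-1},r_{j-1})^m$. Then $Q-\tau$ is heavy with probability at least $\mu2^{-j-m}$. There are at most $2^{mj^3}$ cubes $Q$ in all. By independent sampling, some set $T_j$ of $O(2^jj^3)$ such vectors contains a suitable $\tau$ for each $Q$.

Given $u\in[0,1]^m$, we can now choose $\tau_j\in T_j$ successively so that $u-\tau_1-\dots-\tau_j$ lies in a heavy cube of level $j$. The limit belongs to $\mathcal A$. Finally, the compact set $T:=\sum_{j\ge1}T_j$ is covered by $e^{O(j^2)}$ balls of radius $O(r_j)$, and so $\overline{\dim}_BT=0$. ∎

*Proof of Theorem 5.1.* (i) Suppose that $(P_m)$ fails. A nontrivial connected set has a coordinate projection containing a nondegenerate closed interval with rational endpoints. For a coordinate $i$ and such an interval $I$, let

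$$\mathcal N_{i,I}:=\{A:I\subseteq\{x_i:x\in E^w(A,c)\}\text{ for some }c\}.$$

These countably many sets are closed, by compactness of $S$. One of them must have positive measure.

By Fubini's theorem, there are an operator $A_0$ with zero $i$th column and a compact set $\mathcal A\subset\mathbb R^m$ of positive measure such that

$$A_u:x\mapsto A_0x+x_iu$$

belongs to $\mathcal N_{i,I}$ for every $u\in\mathcal A$. Choose corresponding values $c(u)$. They form a bounded set. Put

$$\Sigma:=\{(t,c(u)+tu):t\in I,\ u\in\mathcal A\}\subset\mathbb R^{m+1}.$$

Fix $t\in I$ and $u,u'\in\mathcal A$. Take $x\in E^w(A_u,c(u))$ and $x'\in E^w(A_{u'},c(u'))$ with $x_i=x_i'=t$. Then

$$(c(u')+tu')-(c(u)+tu)=(K-A_u)(x')-(K-A_u)(x)\notin-\operatorname{int}W_+.$$

By symmetry and (2.1), each slice of $\Sigma$ at fixed $t$ lies in a $\Lambda$-Lipschitz graph over $\mathbb R^d$. It is therefore covered by $O(r^{-d})$ balls of radius $r$, uniformly in $t$. The slices move with bounded speed, so $\overline{\dim}_B\Sigma\le d+1=m$.

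Let $T$ be given by Lemma 5.1. The set

$$\{(t,v+t\tau):(t,v)\in\Sigma,\ \tau\in T\}$$

is a Lipschitz image of $\Sigma\times T$, so its upper box dimension is at most $m$. It contains a segment over $I$ in every direction $(1,u)$ with $u\in[0,1]^m$. A finite union of rotated and dilated copies of its closure is a Kakeya set of upper box dimension at most $m$. This proves (i).

(ii) Let $\Sigma_0\subset\mathbb R^N$ be a Kakeya set with $\overline{\dim}_B\Sigma_0<(1-2\alpha)N$, where $\alpha>0$. Let $m=qN$ satisfy $\alpha m>2+2/\alpha$. The Cartesian power $\Sigma:=\Sigma_0^q$ is a Kakeya set in $\mathbb R^m=\mathbb R\times\mathbb R^d$. Its projection $\Sigma'$ to $\mathbb R^d$ is covered by $O(r^{-(1-2\alpha)m})$ balls of radius $r$.

For each nondegenerate closed rational interval $I$, the set

$$\{(b,y)\in[0,1]^d\times\mathbb R^d:(t,y+tb)\in\Sigma\ \text{ for all }t\in I\}$$

is compact. The $b$-projections of these sets cover $[0,1]^d$. Fix $I$ for which the projection $\mathcal B_0$ has positive measure. Choose a Borel selection $y(b)$ on $\mathcal B_0$, and put

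$$\Gamma_b:=\{y(b)+tb:t\in I\}\subseteq\Sigma'.$$

We shall translate this family of segments so that one further slope becomes a Lipschitz function of position. Let $\xi_j$, $j\ge1$, be independent and uniformly distributed in $[0,2^{-\alpha j}]^d$. The set

$$T_j:=\Big\{\sum_{i>j}e_i\xi_i:e_i\in\{-1,0,1\}\Big\}$$

is independent of $\xi_j$. Truncation at $i=\lceil j/\alpha\rceil$ shows that it is covered by $O(3^{j/\alpha})$ balls of radius $2^{-j}$. Call $j$ *bad* for $b$ if $\xi_j$ or $-\xi_j$ is within distance $2^{-j}$ of $\Sigma'-\Gamma_b+T_j$. The probability of this event is at most

$$C\,2^{(1-2\alpha)mj}\cdot2^j\cdot3^{j/\alpha}\cdot2^{-dj}\cdot2^{\alpha dj}\le C\,2^{(2+2/\alpha-\alpha m)j}.$$

These bounds are summable. By the Borel–Cantelli lemma and Fubini's theorem, we can fix a realization of $(\xi_j)$, an integer $j_0$, and a Borel set $\mathcal B\subseteq\mathcal B_0$ of positive measure such that no $j>j_0$ is bad for any $b\in\mathcal B$.

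For $a\in D:=[0,2^{-j_0})$, fix a binary expansion $a=\sum_{j>j_0}a_j2^{-j}$, and set

$$s(t,b,a):=y(b)+tb+\sum_{j>j_0}a_j\xi_j.$$

Suppose that the expansions of $a$ and $a'$ first differ at $j$. Then $|a-a'|\le2^{1-j}$. Since $j$ is not bad for $b$, we have $|s(t,b,a)-s(t,b',a')|>2^{-j}$. Hence, for all $t\in I$, $b,b'\in\mathcal B$ and $a,a'\in D$,

$$|a-a'|\le2|s(t,b,a)-s(t,b',a')|.\tag{5.1}$$

Let $S\subset\mathbb R^{m+1}$ be the closure of the bounded set

$$\{(t,s(t,b,a),ta):t\in I,\ b\in\mathcal B,\ a\in D\}.$$

For $(b,a)\in\mathcal B\times D$, define $\Pi_{b,a}(t,s,v):=(s-tb,v-ta)$. This operator takes a constant value $c$ on the segment $\{(t,s(t,b,a),ta):t\in I\}$. Moreover,

$$\Pi_{b,a}(t,s(t,b',a'),ta')-c=\big(s(t,b',a')-s(t,b,a),\ t(a'-a)\big).$$

By (5.1), $\Pi_{b,a}(S)-c$ is contained in the closed cone $\{(y,v):|v|\le L|y|\}$, where $L:=2\max_{t\in I}|t|$.

Every matrix $M$ in some open neighborhood $\mathcal O$ of $(y,v)\mapsto(4Ly,v)$ is invertible and maps this cone into $\{|v|\le|y|/2\}$. By Lemma 2.1, the whole segment is then properly efficient for the linear objective $M\Pi_{b,a}$.

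The operator $M\Pi_{b,a}$ has first column $-M(b,a)$, and its remaining columns form $M$. By Fubini's theorem, the operators $A=-M\Pi_{b,a}$, with $M\in\mathcal O$ and $(b,a)\in\mathcal B\times D$, form a set of positive measure. The proof is complete. ∎

**Corollary 5.1.** *The statements $(P_2)$ and $(P_3)$ are true. The statement $(P_m)$ is true for every $m\ge2$ if and only if every Kakeya set in every $\mathbb R^N$ has upper box dimension $N$.*

*Proof.* Kakeya sets have upper box dimension at least $5/2$ in $\mathbb R^3$, by Wolff [19], and greater than $3$ in $\mathbb R^4$, by Łaba and Tao [20]. Theorem 5.1 (i) gives the first assertion. The two parts of Theorem 5.1 together give the second. ∎
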